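# Distribution to Distribution Autoregression: Minimax Rates without a Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of forecasting a sequence of probability densities $p_{t+1}=f(p_t)$, where $f$ is unknown and each density is seen only through $n$ samples. The densities are Lipschitz on $[0,1]^k$. We assume no low-dimensional structure, mixing, or smoothness in time. If $f$ does not increase total variation distance, we prove that the minimax risk over $M$ steps is $(Mn)^{-1/(2k+3)}$ up to logarithms, for $k\ge2$ and $1\le n\le\sqrt M$. We also find the minimax exponent for the $L_2$ distance in every dimension. For any fixed Lipschitz constant above one, the rate is at best logarithmic, and consistency is impossible with bounded $n$.

## 1. Introduction

In classical autoregression one predicts the next value of a vector from its past. Often the evolving object is instead a population, and one sees only a few of its members at each time.

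Oliva, Póczos & Schneider (2013) gave this as their first motivating example for distribution to distribution regression. Their analysis, however, treats independent input distributions. It yields a polynomial rate when these are drawn from a doubling measure and the number of samples per distribution grows polynomially. Some such restriction is needed for independent inputs, because there are $\exp(c\epsilon^{-k})$ Lipschitz densities at mutual distance $\epsilon$.

We show that in forecasting both requirements can be dropped when $f$ is *nonexpansive*, that is, has Lipschitz constant one. In $L_1$ this holds for every Markov kernel. It also holds for every nonlinear map of $L_1$ that preserves mass and order (Crandall & Tartar, 1980), such as the porous medium flow.

We make three contributions. First, we bound the metric entropy of the set of all nonexpansive orbits by a polynomial in $1/\epsilon$ and $\log M$. This gives a forecaster with a polynomial rate, even from one sample per time step. Second, we prove lower bounds. For $n\le\sqrt M$ the outcome is as follows.

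| Distance | Dimension | Minimax risk, up to logarithms |
|---|---|---|
| $L_1$ | $k\ge2$ | $(Mn)^{-1/(2k+3)}$ |
| $L_1$ | $k=1$ | between $(Mn)^{-1/5}$ and $(Mn)^{-2/11}$ |
| $L_2$ | $k\le4$ | $(Mn)^{-2/(3k+8)}$ |
| $L_2$ | $k\ge4$ | $(Mn)^{-1/(2k+2)}$ |

Third, we show that Lipschitz constant one is the exact threshold for polynomial rates.

## 2. Model

Let $\Psi=[0,1]^k$, and let $\mathcal I$ be the convex set of densities on $\Psi$ with $|p(x)-p(x')|\le\|x-x'\|_\infty$. Its members are bounded by $2$. Fix $r\in\{1,2\}$. An *$L$-orbit* is a sequence $p_0,\dots,p_M\in\mathcal I$ with

$$\|p_{s+1}-p_{t+1}\|_r\le L\|p_s-p_t\|_r\qquad(0\le s,t<M).$$

Equivalently, $p_{t+1}=f(p_t)$ for a map $f$ that is $L$-Lipschitz on the densities visited.

At time $t$ we observe a set $\mathcal X_t$ of $n$ draws from $p_t$, and all draws are independent. A forecast $\hat p_t$ is a function of $\mathcal X_0,\dots,\mathcal X_{t-1}$. The minimax risk is

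$$R_r(M,n,L)=\inf_{\hat p}\ \sup_{L\text{-orbits}}\ \frac1M\sum_{t=1}^M\mathbb E\|\hat p_t-p_t\|_r .$$

Throughout, $M\ge2$, $\ell=\log(3Mn)$, and

$$\nu_1=\max\{2k+3,\ \tfrac32k+4\},\qquad \nu_2=\max\{2k+2,\ \tfrac32k+4\}.$$

The constants $C,c>0$ depend only on $k$ and may change from line to line.

## 3. Related Work

Regression on independently drawn distributions was analyzed by Póczos et al. (2013) and Oliva et al. (2013) through small ball probabilities, and by Szabó et al. (2016) under kernel source conditions. For general Lipschitz maps on infinite-dimensional classes, rates are logarithmic (Mas, 2012; Kovachki et al., 2024).

For time series of distributions, Ghodrati & Panaretos (2024) obtain rates in transport-based models on an interval. Ferraty & Shang (2025) propose a nonparametric density-on-density forecaster. Kim (2026) studies minimax forecasting in Wasserstein distance under regularity in time. In our model consecutive densities may be far apart.

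For dynamical systems, McGoff & Nobel (2020) show that families with zero orbit entropy can be fitted consistently through noise. We share their view that orbits are the objects to count. Ziemann et al. (2022) give rates in terms of the entropy of the class of maps, which here is exponential in $1/\epsilon$. The closest assumption to ours is that of Dogariu et al. (2025). They predict nonexpansive systems through a linear system built on a discretization of the state space, with bounds that depend on a condition number of that system.

Our linearization has polynomial dimension and holds uniformly over all orbits. We know of no published polynomial rate for the model of Section 2.

## 4. Estimator for the Current Density

Let $\Theta\subset\mathcal I^{M+1}$ be a finite set of candidate sequences, to be constructed in Section 6.3.1. For $u,v\in\mathcal I$, put $g_{uv}=\operatorname{sign}(u-v)$ if $r=1$ and $g_{uv}=(u-v)/\|u-v\|_2$ if $r=2$, with $g_{uu}=0$. Define the score

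$$\mathsf s(u,v;z)=\int g_{uv}\,\frac{u+v}2-g_{uv}(z).$$

These are Scheffé-type scores (Devroye & Lugosi, 2001; Baraud, 2021). We combine them sequentially, using the quadratic of Catoni (2012) in place of an exponential.

Give each $\theta\in\Theta$ initial weight $1$, and write $\pi_\theta$ for the current normalized weights. Read the observations one at a time. For an observation $Z\in\mathcal X_t$, first record the density $\sum_\theta\pi_\theta\theta_t$. Then multiply the weight of each $\theta$ by

$$1+\eta\Gamma_\theta+\tfrac12\eta^2\Gamma_\theta^2,\qquad 
\Gamma_\theta=\sum_{\theta'}\pi_{\theta'}\,\mathsf s(\theta'_t,\theta_t;Z),\qquad 
\eta=\sqrt{\frac{\log(2|\Theta|)}{(M+1)n}} .$$

Let $\tilde p_t\in\mathcal I$ be the average of the $n$ densities recorded at time $t$. It depends only on $\mathcal X_0,\dots,\mathcal X_t$.

## 5. Estimator for the Next Density

We first embed $\mathcal I$ in the unit ball of a Hilbert space $\mathcal H$. For $r=2$, let $\Phi(p)=p/2\in L_2(\Psi)$. For $r=1$, use the classical embedding $\Phi(p)(x,y)=\mathbf 1\{y\le p(x)\}\in L_2(\Psi\times[0,2])$. With $q=2/r$,

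$$\|p-p'\|_r=r\,\|\Phi(p)-\Phi(p')\|^q. \tag{1}$$

Let $\mathcal K=\Phi(\mathcal I)$. For each $\epsilon\in(0,1]$ there are a subspace $V_\epsilon$ within distance $\epsilon$ of every point of $\mathcal K$, and an $\epsilon$-net $\mathcal N_\epsilon\subset\mathcal K$, such that

$$\dim V_\epsilon\le C\epsilon^{-\alpha},\quad \log|\mathcal N_\epsilon|\le C\epsilon^{-\gamma},\qquad
(\alpha,\gamma)=\begin{cases}(2k+2,\,2k),&r=1,\\(k,\,k),&r=2.\end{cases} \tag{2}$$

For $V_\epsilon$, take the functions constant on the cells of a grid of mesh $c\epsilon^q$. When $r=1$, the cells meeting the graph of $p$ have total volume at most $\epsilon^2$, which gives the claim. The nets exist because $\mathcal I$ has sup-norm entropy at most $C\delta^{-k}$ at radius $\delta$ (Kolmogorov & Tikhomirov, 1959). When $\epsilon$ is fixed, $\Pi$ denotes projection onto $V_\epsilon$, and $[x]$ denotes a point of $\mathcal N_\epsilon$ nearest to $x$.

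Now take $\epsilon=M^{-1/(\alpha+1+q)}$ and $\tilde x_t=\Phi(\tilde p_t)$. For a linear map $U$ of $V_\epsilon$ and $b\in V_\epsilon$, let

$$\varphi_t(U,b)=\|\Pi\tilde x_{t+1}-U\Pi\tilde x_t-b\|^q .$$

Start from $(U_0,b_0)=0$. Obtain $(U_{t+1},b_{t+1})$ from $(U_t,b_t)$ by one subgradient step on $\varphi_t$, with step size $\epsilon$ if $q=1$ and $1/8$ if $q=2$. Our forecast is

$$\hat p_{t+1}=\Phi^{-1}\big([U_t\Pi\tilde x_t+b_t]\big). \tag{3}$$

It uses only $\mathcal X_0,\dots,\mathcal X_t$.

## 6. Risk Analysis

### 6.1. Assumptions

Until Section 6.5 we take $L=1$. By (1), the sequence $x_t=\Phi(p_t)$ then satisfies:

- ($\mathfrak A_1$) *Smooth densities.* Each $x_t$ lies in $\mathcal K$, a subset of the unit ball satisfying (2) with $\alpha\ge1$.
- ($\mathfrak A_2$) *Nonexpansive dynamics.* $\|x_{s+1}-x_{t+1}\|\le\|x_s-x_t\|$ for all $s,t<M$.

For the lower bounds, fix a nonzero $\frac14$-Lipschitz function $\psi$ on $\Psi$ that has integral zero and vanishes on the boundary. For a cube $Q=x_Q+h\Psi$, let $\psi_Q(x)=h\psi((x-x_Q)/h)$ on $Q$ and zero elsewhere. Then

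$$\|\psi_Q\|_\infty\le h/8,\qquad \|\psi_Q\|_r^r=c_rh^{k+r}.$$

For nonoverlapping cubes in $\Psi$ and $|a_Q|\le1$, the sum $\sum a_Q\psi_Q$ is $\frac14$-Lipschitz, and $1+\sum a_Q\psi_Q\in\mathcal I$.

### 6.2. Lemmas

The following four lemmas are proved in the Appendix.

**Lemma 1.** *For every sequence $p_0,\dots,p_M$ in $\mathcal I$, with $\eta$ as in Section 4,*

$$\frac1{M+1}\sum_{t=0}^M\mathbb E\|\tilde p_t-p_t\|_r\le\min_{\theta\in\Theta}\frac3{M+1}\sum_{t=0}^M\|\theta_t-p_t\|_r+18\eta .$$

The next lemma is the main step. At every lag, the dynamics is close to an affine nonexpansive map plus corrections. The total size of the corrections is at most polylogarithmic in the length of the orbit.

**Lemma 2.** *Assume $\mathfrak A_1$ and $\mathfrak A_2$. Let $\epsilon\in(0,1]$, $\lambda=\log(3M/\epsilon)$ and $\tau\ge1$. Let $S\subset\{0,\dots,M-\tau\}$ be an arithmetic progression with step at least $\tau$. Then there are $J\le C\lambda\epsilon^{-\alpha}$, linear maps $U:\mathcal H\to\mathcal H$ and $B:\mathbb R^J\to\mathcal H$ of operator norm at most $1$, a vector $b$ with $\|b\|\le2$, and vectors $e_t\in\mathbb R^J$ such that*

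$$\sum_{t\in S}\|x_{t+\tau}-Ux_t-b-Be_t\|^2\le C|S|\epsilon^2,\qquad 
\sum_{t\in S}\|e_t\|_1\le C\lambda^2\epsilon^{-\alpha-1}.$$

**Lemma 3.** *Let $N\ge100$ and $Mnh^2\le N/100$. Suppose that a $1$-orbit $p^\sigma$ is attached to at least half of all $\sigma\in\{\pm1\}^N$, and that:*

1. *$\|p_t^\sigma-p_t^0\|_\infty\le h$ for fixed densities $p^0_t\ge\frac12$;*
2. *$\frac1M\sum_{t=1}^M\|p^\sigma_t-p^{\sigma'}_t\|_r\ge\kappa$ whenever the Hamming distance $\mathrm{Ham}(\sigma,\sigma')$ is at least $N/4$.*

*Then $R_r(M,n,1)\ge\kappa/4$.*

A periodic $1$-orbit must preserve distances exactly. The last lemma supplies many exactly equidistant families.

**Lemma 4.** *Let $Q\subset\Psi$ be a cube of side $a$, and let $T\ge C$ be an integer. Put $D=T^k$, $h=a/(2T)$ and $m=\lfloor cD/\log D\rfloor$. For all but a fraction $D^{-2}$ of the arrays $\sigma\in\{\pm1\}^{m\times D}$, there are functions $\phi_0^\sigma,\dots,\phi_{m-1}^\sigma$ such that:*

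1. *each is supported in $Q$, is $\frac14$-Lipschitz, has integral zero, and is bounded by $h/8$;*
2. *$\|\phi_j^\sigma-\phi_{j'}^\sigma\|_r$ has the same value for all $j\ne j'$ and all $\sigma$;*
3. *$\sum_j\|\phi_j^\sigma-\phi_j^{\sigma'}\|_1\ge ch^{k+1}\mathrm{Ham}(\sigma,\sigma')$.*

### 6.3. Upper Bound

#### 6.3.1. Entropy of the Set of Orbits

Fix $\epsilon\in(0,1]$, and put $\lambda=\log(3M/\epsilon)$ and $\mu=\epsilon^{-\gamma}$. We encode each orbit by a short message. The *cost* of an item is the logarithm of its number of possible values.

For each power of two $\tau\le M$, let $S_\tau$ be the set of multiples of $2\tau$ in $[0,M-\tau]$. Then $|S_\tau|\le M/\tau$. Every time in $\{1,\dots,M\}$ equals $t+\tau$ for exactly one pair $(\tau,t)$ with $t\in S_\tau$. For each $\tau$, apply Lemma 2 to $S_\tau$, padding with zeros so that $J$ does not depend on the orbit.

*Encoding the corrections.* Let $K=C\lambda^2\epsilon^{-\alpha-2}\sqrt\mu$. Call $t\in S_\tau$ *exceptional* if $\|e_t\|_1>\epsilon\sqrt\mu$, and *ordinary* otherwise. There are at most $K/\mu$ exceptional times. For each of them, store $t$ and $[x_{t+\tau}]$. The total cost is at most $C\lambda K$.

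For ordinary $t$, round each coordinate of $e_t$ toward zero to a multiple of $\epsilon/\sqrt\mu$, obtaining $\bar e_t$. Then

$$\|e_t-\bar e_t\|_2^2\le(\epsilon/\sqrt\mu)\|e_t\|_1\le\epsilon^2.$$

In units of $\epsilon/\sqrt\mu$, the whole array $(\bar e_t)$ has integer entries and $\ell_1$ norm at most $K$. Storing it therefore costs at most $K\log(2MJ+1)\le C\lambda K$.

*Encoding the linear maps.* For $r=1$ it is too expensive to store $U$ entry by entry. We store a coreset from which it can be refitted, following the idea of Boutsidis et al. (2013).

Consider triples $W=(U,b,B)$, where $U:V_\epsilon\to V_\epsilon$ and $B:\mathbb R^J\to V_\epsilon$ have norm at most $1$, and $b\in V_\epsilon$ has norm at most $2$. For ordinary $t$, let

$$\mathcal L_t(W)=\|\Pi[x_{t+\tau}]-U\Pi[x_t]-b-B\bar e_t\|^2 .$$

Restricting and projecting the triple of Lemma 2 increases each residual norm by at most $4\epsilon$. Hence $\min_W\sum_t\mathcal L_t(W)\le C|S_\tau|\epsilon^2$.

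For fixed $W$, the loss is a positive semidefinite quadratic form in

$$v_t=(\Pi[x_{t+\tau}],\ \Pi[x_t],\ 1,\ \bar e_t),$$

a vector of dimension $d\le C\lambda\epsilon^{-\alpha}$. Batson, Spielman & Srivastava (2012) prove that any finite family in $\mathbb R^d$ admits weights $\omega_t\ge0$, at most $4d$ of them nonzero, with

$$\sum v_tv_t^\top\preceq\sum\omega_tv_tv_t^\top\preceq9\sum v_tv_t^\top .$$

Round the weights up to integers, which replaces $9$ by $10$. The constant coordinate of $v_t$ shows that $\omega_t\le10M$. For each nonzero weight, store $t$, $\omega_t$, $[x_t]$ and $[x_{t+\tau}]$. The total cost is at most $C\lambda^2\epsilon^{-\alpha}\mu$.

The decoder computes a minimizer $\hat W=(\hat U,\hat b,\hat B)$ of $\sum\omega_t\mathcal L_t$, using a fixed rule for ties. By the matrix inequalities,

$$\sum_t\mathcal L_t(\hat W)\le10\min_W\sum_t\mathcal L_t(W)\le C|S_\tau|\epsilon^2 .$$

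*Decoding.* Store $\hat x_0=[x_0]$, and process the lags in decreasing order. Set $\hat x_{t+\tau}=[x_{t+\tau}]$ for exceptional $t$, and $\hat x_{t+\tau}=\hat U\Pi\hat x_t+\hat b+\hat B\bar e_t$ for ordinary $t$. Since $\|\hat U\|\le1$,

$$\|\hat x_{t+\tau}-x_{t+\tau}\|\le\|\hat x_t-x_t\|+\zeta_{\tau,t},\qquad \sum_{t\in S_\tau}\zeta_{\tau,t}^2\le C|S_\tau|\epsilon^2 .$$

Here $\zeta_{\tau,t}=\mathcal L_t(\hat W)^{1/2}+3\epsilon$ for ordinary $t$, and $\zeta_{\tau,t}=\epsilon$ otherwise. Iterating gives, for every time $s$,

$$\|\hat x_s-x_s\|\le\epsilon+\sum_\tau\sum_{t\in S_\tau}\zeta_{\tau,t}\,\mathbf 1\{t+\tau\le s<t+2\tau\}.$$

For fixed $\tau$ these intervals are disjoint. As a function of $s$, the inner sum thus has squared $\ell_2$ norm at most $C\tau|S_\tau|\epsilon^2\le CM\epsilon^2$. There are at most $C\lambda$ lags, so the root mean square error is at most $C\lambda\epsilon$.

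Finally, put $\theta_s=\Phi^{-1}([\hat x_s])$, and note that $\|[\hat x_s]-x_s\|\le2\|\hat x_s-x_s\|+\epsilon$. Let $\Theta$ be the set of all decoded sequences. Summing the costs over the lags gives

$$\log|\Theta|\le C\lambda^4\big(\epsilon^{-\alpha-\gamma}+\epsilon^{-\alpha-2-\gamma/2}\big).$$

Setting $\delta=\epsilon^q$ and using (1) and (2), we obtain the following.

**Theorem 5.** *For $\delta\in(0,1]$ there is $\Theta\subset\mathcal I^{M+1}$ with*

$$\log|\Theta|\le C\delta^{2-\nu_r}\log^4(3M/\delta)$$

*such that every $1$-orbit satisfies*

$$\min_{\theta\in\Theta}\frac1{M+1}\sum_{t=0}^M\|\theta_t-p_t\|_r\le C\delta\log^2(3M/\delta).$$

#### 6.3.2. Convergence Rate for Forecasting

In Section 4, use this $\Theta$ with $\delta=(Mn)^{-1/\nu_r}$. Write $\Delta_t=\|\tilde x_t-x_t\|$. Lemma 1 and (1) give

$$\sum_{t=0}^M\mathbb E\Delta_t^q\le CM\ell^2(Mn)^{-1/\nu_r}. \tag{4}$$

Now let $\epsilon$ be as in Section 5, so that $\epsilon^{-\alpha-1}=M\epsilon^q$. Apply Lemma 2 with $\tau=1$ and $S=\{0,\dots,M-1\}$. Let $\varrho_t$ be the residual norms in that lemma, and let $a_t=\|x_{t+1}-Ux_t-b\|$. Then $a_t\le\min\{4,\varrho_t+\|e_t\|_1\}$. Hence $a_t^q\le C(\varrho_t^q+\|e_t\|_1)$, and

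$$\sum_t a_t^q\le C\ell^2M\epsilon^q. \tag{5}$$

The pair $W=(\Pi U|_{V_\epsilon},\Pi b)$ has squared Frobenius norm at most $C\epsilon^{-\alpha}$, and

$$\varphi_t(W)^{1/q}\le a_t+\epsilon+\Delta_t+\Delta_{t+1}. \tag{6}$$

Subgradient descent from zero, with step size $\beta$ and subgradients $\nabla_t$, satisfies (Zinkevich, 2003)

$$\sum_t\varphi_t(U_t,b_t)\le\sum_t\varphi_t(W)+\frac{\|W\|_F^2}{2\beta}+\frac\beta2\sum_t\|\nabla_t\|_F^2 .$$

Here $\|\nabla_t\|_F^2\le2$ if $q=1$, and $\|\nabla_t\|_F^2\le8\varphi_t(U_t,b_t)$ if $q=2$. With our step sizes, in both cases

$$\sum_t\varphi_t(U_t,b_t)\le2\sum_t\varphi_t(W)+CM\epsilon^q. \tag{7}$$

Lastly, (3) gives

$$\|\Phi(\hat p_{t+1})-x_{t+1}\|\le2\varphi_t(U_t,b_t)^{1/q}+2\Delta_{t+1}+3\epsilon.$$

Raise this to the power $q$, sum over $t$, and apply (4)–(7). This proves the upper bound.

**Theorem 6.** *For all $M\ge2$ and $n\ge1$,*

$$R_1(M,n,1)\le C\ell^2\big((Mn)^{-1/\nu_1}+M^{-2/(2k+5)}\big),$$

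$$R_2(M,n,1)\le C\ell^2\big((Mn)^{-1/\nu_2}+M^{-1/(k+2)}\big).$$

Lemma 1 holds for arbitrary sequences, and the argument after (4) is deterministic. So if the true sequence in $\mathcal I$ is only within average $L_r$ distance $\xi$ of a $1$-orbit, the same forecaster obeys these bounds with $C\xi$ added.

### 6.4. Lower Bound

In this section $n\le M$, and $M$ exceeds a constant depending on $k$.

#### 6.4.1. Periodic Orbits in $L_2$

Apply Lemma 4 with $Q=\Psi$ and $T=\lceil C(Mn\ell)^{1/(2k+2)}\rceil$. Let $p^\sigma_t=1+\phi^\sigma_{t\bmod m}$. The distance between $p_s^\sigma$ and $p_t^\sigma$ depends only on whether $m$ divides $s-t$, so this is a $1$-orbit.

Take $N=mD\ge cT^{2k}/\log T$, so that $Mnh^2\le N/100$. Since $m\le T^k\le M$, every residue occurs at least $M/(2m)$ times. By Lemma 4(3) and $\|\cdot\|_2\ge\|\cdot\|_1$, Lemma 3 applies with $\kappa=cDh^{k+1}\ge c/T$. Thus

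$$R_2(M,n,1)\ge c\ell^{-C}(Mn)^{-1/(2k+2)}. \tag{8}$$

#### 6.4.2. Periodic Orbits in $L_1$

In $L_1$, a perturbation with integral zero does not change a distance if it sits on top of a larger difference of constant sign. We use this to interleave $T$ unrelated equidistant families.

Let $T=2^d$ be the smallest power of two above $C(Mn\ell)^{1/(2k+3)}$. Let $\chi_1,\dots,\chi_d$ be distinct nonconstant rows of a Sylvester–Hadamard matrix of order $G$, where $d<G\le2d$. For $i=\sum_{l=1}^di_l2^{l-1}$ with binary digits $i_l$, define

$$A_i(g)=\sum_{l=1}^d2^{-l}(-1)^{i_l}\chi_l(g),\qquad g=1,\dots,G.$$

Then $|A_i(g)|\le1$ and $\sum_gA_i(g)=0$.

Suppose that $l$ is the lowest position at which the digits of $i$ and $i'$ differ. The term $\pm2^{1-l}\chi_l(g)$ of $A_i(g)-A_{i'}(g)$ exceeds the sum of the later terms in absolute value by at least $2/T$, so it determines the sign. Orthogonality of the rows now gives

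$$|A_i(g)-A_{i'}(g)|\ge2/T,\qquad \sum_g|A_i(g)-A_{i'}(g)|=G\,2^{1-l}. \tag{9}$$

Take $G$ nonoverlapping cubes of side $1/G$. On the $g$th cube, let $\Lambda_g$ be the minimum of $1/(16G)$ and one quarter of the distance to its boundary. Set $\Lambda_g=0$ elsewhere. Then $\Lambda_1=1/(16G)$ on a cube $Q$ of side $1/(2G)$.

Apply Lemma 4 to $Q$ and $T$, so that $h=1/(4GT)$. For $\sigma=(\sigma_0,\dots,\sigma_{T-1})$, put

$$p^\sigma_t=1+\sum_gA_i(g)\Lambda_g+\phi_j^{\sigma_i},\qquad i=t\bmod T,\quad j=\lfloor t/T\rfloor\bmod m .$$

These densities belong to $\mathcal I$. They are defined for a fraction at least $1-TD^{-2}\ge\frac12$ of all $\sigma$.

We claim that $\|p^\sigma_s-p^\sigma_t\|_1$ depends only on $s-t$. There are three cases.

- If $T\nmid s-t$, then on $Q$ the plateau terms differ by a constant of size at least $1/(8GT)$, by (9). The $\phi$ terms differ by at most $h/4=1/(16GT)$ and have integral zero, so they do not affect the distance. It equals $G2^{1-l}\|\Lambda_1\|_1$, where $2^{l-1}$ is the largest power of two dividing $s-t$.
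- If $T\mid s-t$ but $Tm\nmid s-t$, the distance is the constant in Lemma 4(2).
- If $Tm\mid s-t$, the distance is zero.

Hence $p^\sigma$ is a $1$-orbit, with period $Tm\le T^{k+1}\le M$. Take $N=TmD\ge cT^{2k+1}/\log T$, so that $Mnh^2\le N/100$. Let $p^0_t$ be the density without its $\phi$ term. By Lemma 4(3), Lemma 3 applies with $\kappa=cDh^{k+1}\ge cG^{-k-1}/T$. Thus

$$R_1(M,n,1)\ge c\ell^{-C}(Mn)^{-1/(2k+3)}. \tag{10}$$

#### 6.4.3. Slowly Contracting Orbits in $L_2$

Here a coarse component contracts slowly, which leaves room for a fine component to move at random. Put

$$h=c(Mn\ell^2)^{-2/(3k+8)},\qquad J=\lfloor c'h^{-2-k/2}\ell^{-2}\rfloor,\qquad m_0=\lceil C\log M\rceil,$$

where $c'$ and then $c$ are chosen small. Note that $J\le M$.

Choose nonoverlapping cubes: $2m_0$ of side $h_0\asymp m_0^{-1/k}$, and $2D$ of side $h$, where $D\asymp h^{-k}$. A pair of bumps $\psi_Q$ carries the real and imaginary parts of one complex coefficient. Let $p_t^\sigma$ be $1$ plus the bumps, with coefficients as follows.

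*Coarse coefficients.* By Hoeffding's inequality for uniform random angles, there are $\omega_1,\dots,\omega_{m_0}$ with $\sum_l\cos(\omega_l\tau)\le m_0/2$ for $1\le\tau\le M$. Use $u_t=a_t(e^{\mathrm i\omega_lt})_{l\le m_0}$, where $a_t=1-t/(2M)$. Then

$$|u_s-u_t|^2=m_0(a_s-a_t)^2+a_sa_t\sum_l|1-e^{\mathrm i\omega_l(s-t)}|^2 .$$

For $s\ne t$ the last sum is at least $m_0$. Replacing $(s,t)$ by $(s+1,t+1)$ changes only the factor $a_sa_t$, which drops by at least $1/(2M)$. So the coarse part of $\|p^\sigma_s-p^\sigma_t\|_2^2$ drops by at least a constant times $1/(M\ell^2)$.

*Fine coefficients.* For $\sigma\in\{\pm1\}^{D\times J}$, use $\xi_i(t)/\ell$, where

$$\xi_i(t)=J^{-1/2}\sum_{j=1}^J\sigma_{ij}e^{2\pi\mathrm ijt/M},\qquad i=1,\dots,D.$$

Let $\sigma$ be uniformly random. Fix $s,t$, and put $\zeta_i=\xi_i(s)-\xi_i(t)$ and $\zeta_i'=\xi_i(s+1)-\xi_i(t+1)$. The variables

$$Y_i=|\zeta_i'|^2-|\zeta_i|^2=\operatorname{Re}\big((\zeta_i'-\zeta_i)\overline{(\zeta_i'+\zeta_i)}\big)$$

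are independent and have mean zero. The two factors are Rademacher sums whose coefficient vectors have norms at most $4\pi J/M$ and $4$. So $Y_i$ has subexponential norm at most $CJ/M$.

By the inequalities of Bernstein and Hoeffding and a union bound, at least half of all $\sigma$ satisfy both

$$\Big|\sum_iY_i\Big|\le C\ell\sqrt D\,J/M\ \text{ for all }s,t,\qquad \max_{i,t}|\xi_i(t)|\le\ell .$$

For these $\sigma$ the densities belong to $\mathcal I$. The fine part of the squared distance grows by at most $Ch^{2+k/2}J/M\le Cc'/(M\ell^2)$. For small $c'$ the coarse decrease dominates, so $p^\sigma$ is a $1$-orbit.

Take $N=DJ$, so that $Mnh^2\le N/100$, and let $p_t^0$ be the density without its fine part. If $\mathrm{Ham}(\sigma,\sigma')\ge N/4$, Parseval's identity gives

$$\frac1M\sum_{t=1}^M\|p^\sigma_t-p^{\sigma'}_t\|_2^2\ge ch^2/\ell^2 .$$

Each norm is at most $h$, so Lemma 3 applies with $\kappa=ch/\ell^2$. Together with (8) and (10), this proves the lower bounds below. The last assertion follows from Theorem 6, whose first terms dominate when $n\le\sqrt M$.

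**Theorem 7.** *For $M\ge C$ and $1\le n\le M$,*

$$R_1(M,n,1)\ge c\ell^{-C}(Mn)^{-1/(2k+3)},\qquad R_2(M,n,1)\ge c\ell^{-C}(Mn)^{-1/\nu_2}.$$

*If moreover $n\le\sqrt M$ and $(r,k)\ne(1,1)$, then*

$$c\ell^{-C}(Mn)^{-1/\nu_r}\le R_r(M,n,1)\le C\ell^2(Mn)^{-1/\nu_r}.$$

### 6.5. Lipschitz Constants above One

Fix $L>1$, and allow constants to depend on $L$.

Divide $\Psi$ into $D$ cubes of side $h$, with $D$ of the order of a large multiple of $\log M$. By Hoeffding's inequality there are $2M+2$ sign vectors whose pairwise Hamming distances lie in $[D/(2\sqrt L),\sqrt LD/2]$. The corresponding densities $1+\sum\sigma_Q\psi_Q$ are at mutual distance at least $ch$, and any two of these distances have ratio at most $L$.

Reserve two of the densities for each time $t$, and choose between them by independent fair coins. Every outcome is an $L$-orbit, and $p_t$ is independent of the past. The risk is therefore at least $ch\ge c(\log M)^{-1/k}$.

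For a second construction, define $\vartheta\in(0,1)$ by $\vartheta^{(k+r)/r}=1/L$. Take nonoverlapping cubes $Q_j$ of side $(1-\vartheta)\vartheta^j$ for $j\ge0$. For independent uniform signs $\sigma_0,\sigma_1,\dots$, let

$$p_t=1+n^{-1/2}\sum_{j\ge0}\sigma_{t+j}\psi_{Q_j}.$$

Since $\|\psi_{Q_j}\|_r=L\|\psi_{Q_{j+1}}\|_r$, this is an $L$-orbit. Flipping $\sigma_t$ moves $p_t$ by $cn^{-1/2}$. It changes the law of all the data by a Kullback–Leibler divergence of at most $8\sum_j\|\psi_{Q_j}\|_2^2\le\frac18$. Le Cam's two-point bound, applied conditionally on the other signs, gives risk at least $cn^{-1/2}$.

**Theorem 8.** *For $L>1$, $r\in\{1,2\}$, $M\ge2$ and $n\ge1$,*

$$R_r(M,n,L)\ge c_{k,L}\big((\log M)^{-1/k}+n^{-1/2}\big).$$

The first construction also shows that Theorem 6 has no analogue for independent inputs. Draw the inputs uniformly from the $2M+2$ densities. Let $f$ send each of them to a randomly chosen member of the closest pair. Then $f$ is nonexpansive on this set. A new query is unseen with probability at least $\frac12$, so the risk is at least $c(\log M)^{-1/k}$.

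## 7. Discussion and Conclusion

Nonexpansive distribution to distribution dynamics can be forecast at a polynomial rate over the full Lipschitz class, even from one sample per step. The mechanism differs from the local averaging of Oliva et al. (2013). In the orbits of Section 6.4.3, no two densities come within $c(\log M)^{-1/k}$ of each other, so there are no close neighbors to average. Forecasting is possible because distances at a fixed lag can only decrease, which forces the approximate linearity of Lemma 2.

Some questions remain open. Our $L_1$ exponents do not match for $k=1$, and we have not determined the rate when $n$ is so large that the second terms of Theorem 6 dominate. Our forecaster enumerates $\Theta$ and is not computationally efficient. Finally, the model constrains $f$ only on the densities visited. For $r=2$ this loses nothing, by Kirszbraun's theorem followed by projection onto $\mathcal I$. For $r=1$, maps that are nonexpansive on all of $\mathcal I$ obey Theorem 6 but might admit a faster rate.

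## Appendix

### Proof of Lemma 1

The score is antisymmetric in $(u,v)$, so $\sum_\theta\pi_\theta\Gamma_\theta=0$. Since $\|g_{uv}\|_2\le1$ and the densities are bounded by $2$, each score has second moment at most $8$. By Jensen's inequality the same holds for $\Gamma_\theta$, given the past. Thus each observation increases the expected logarithm of the total weight by at most $4\eta^2$.

The identity $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$ implies $\log(1+x+x^2/2)\ge x-x^2/2$. Let $N=(M+1)n$. Comparing the final weight of $\theta$ with the total weight gives

$$\sum_{\text{observations}}\mathbb E\Gamma_\theta\le\eta^{-1}\log|\Theta|+8N\eta\le9N\eta .$$

For $Z\sim p_t$,

$$\mathbb E\,\mathsf s(u,v;Z)=\tfrac12\|u-v\|_r+\int g_{uv}(v-p_t)\ge\tfrac12\|u-p_t\|_r-\tfrac32\|v-p_t\|_r .$$

By convexity, the conditional mean of $\Gamma_\theta$ is at least $\frac12\|\bar u-p_t\|_r-\frac32\|\theta_t-p_t\|_r$, where $\bar u$ is the recorded density. Sum over the observations, and use convexity again to pass to $\tilde p_t$. ∎

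### Proof of Lemma 2

*Total distortion.* Write $w=|S|$ and $x_t'=x_{t+\tau}$. For $s,t\in S$, let

$$E_{st}=\|x_s-x_t\|^2-\|x'_s-x'_t\|^2\ge0 .$$

For fixed $d>0$, the function $t\mapsto\|x_{t+d}-x_t\|^2$ is nonincreasing with values in $[0,4]$. The numbers $E_{t+d,t}$ are its decrements over nonoverlapping intervals, so they sum to at most $4$. Since $S$ has fewer than $w$ positive differences, $\sum_{s,t}E_{st}\le8w$.

Let $\bar x,\bar x'$ be the means over $S$, and put $y_t=x_t-\bar x$ and $y'_t=x'_t-\bar x'$. With dots denoting averages over $S$,

$$\Omega_{st}:=\langle y_s',y_t'\rangle-\langle y_s,y_t\rangle=\tfrac12(E_{st}-E_{s\cdot}-E_{\cdot t}+E_{\cdot\cdot}).$$

So the row sums $\rho_s=\sum_t|\Omega_{st}|$ satisfy $\sum_s\rho_s\le16w$.

*Landmarks.* For $j\ge0$, let $\eta_j=2^j\epsilon$ and $S^j=\{s\in S:4^j\le1+\rho_s<4^{j+1}\}$. For $s\in S^j$, put

$$z_s=(y_s,y_s')\in\mathcal H\oplus\mathcal H,\qquad u_s=z_s/(3\eta_j).$$

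Then $\|u_s\|\le1/\eta_j$. If $\eta_j<1$, then $u_s$ is within distance $1$ of $V_{\eta_j}\oplus V_{\eta_j}$, which has dimension at most $d_j=C\eta_j^{-\alpha}$.

Select landmarks greedily in each class, as in kernel dictionary methods (Engel et al., 2004). Start from $\Sigma=I$. While some $s\in S^j$ has $\langle u_s,\Sigma^{-1}u_s\rangle>7$, select it and add $u_su_s^*$ to $\Sigma$. Nothing is selected when $\eta_j\ge1$.

Each selection multiplies $\det\Sigma$ by more than $8$. The determinant is at most the product of the determinants of the two diagonal blocks given by $V_{\eta_j}\oplus V_{\eta_j}$ and its orthogonal complement. Bounding these by their traces, after $m_j$ selections we have

$$2m_j\le\log\det\Sigma\le d_j\log\Big(1+\frac{m_j}{d_j\epsilon^2}\Big)+m_j .$$

Hence $m_j\le C\lambda\eta_j^{-\alpha}$, and $J=\sum_jm_j\le C\lambda\epsilon^{-\alpha}$.

*The linear map.* Let $Z:\mathbb R^J\to\mathcal H\oplus\mathcal H$ have all the selected vectors $u_s$ as columns, and let $F,F'$ be its two components. Put

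$$N=(I+Z^*Z)^{-1},\qquad P=ZNZ^*=I-(I+ZZ^*)^{-1}.$$

The operator $I+ZZ^*$ dominates the final $\Sigma$ of every class. So for $t\in S^j$ the stopping rule gives

$$\|z_t-Pz_t\|^2\le\langle z_t,(I+ZZ^*)^{-1}z_t\rangle\le63\eta_j^2\le63\epsilon^2(1+\rho_t). \tag{11}$$

The second component of $Pz_t$ is $F'N(F^*y_t+F'^*y_t')=Uy_t+Be_t$, where

$$U=2F'NF^*,\qquad B=F'N,\qquad e_t=F'^*y_t'-F^*y_t .$$

The map $U$ is an off-diagonal block of $2P-I$. Since $0\preceq P\preceq I$, we get $\|U\|\le1$. Also $\|B\|\le\|ZN\|\le\frac12$. Take $b=\bar x'-U\bar x$. Summing (11) over $t$ proves the first inequality of the lemma.

The coordinate of $e_t$ belonging to a landmark $s\in S^j$ is $\Omega_{st}/(3\eta_j)$. Since $\alpha\ge1$,

$$\sum_t\|e_t\|_1\le\sum_j\frac{m_j4^{j+1}}{3\eta_j}\le C\lambda\epsilon^{-\alpha-1}\sum_{j:\,\eta_j<1}2^{j(1-\alpha)}\le C\lambda^2\epsilon^{-\alpha-1}.\qquad∎$$

### Proof of Lemma 3

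A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. So we can choose at least $e^{N/8}/2$ admissible vectors at mutual distance at least $N/4$.

Under each of them, the law of $\mathcal X_0,\dots,\mathcal X_{M-1}$ has divergence at most $2Mnh^2\le N/50$ from its law under $p^0$. By Fano's inequality, any guess of a uniformly chosen vector is wrong with probability at least

$$1-\frac{N/50+\log2}{N/8-\log2}\ge\frac12 .$$

Forecasts with average error below $\kappa/2$ identify the vector, so the risk is at least $\kappa/4$. ∎

### Proof of Lemma 4

Let $\beta=2^{-(k+r)}$. For a sign array $\sigma\in\{\pm1\}^{m\times D}$, let $H(\sigma)=\sigma\sigma^\top/D-I$.

*Claim.* For every symmetric $m\times m$ matrix $E$ with zero diagonal and $\|E\|\le\frac12$, some $\sigma$ satisfies $\|H(\sigma)-E\|\le\beta/2$. For $E=0$, all but a fraction $D^{-2}$ of the arrays do.

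We use the sine transform of Krivine (1979). The operator norm is submultiplicative under entrywise products. So the entrywise sine $\sin[\frac\pi2E]$ has norm at most $\sinh(\pi/4)<1$, and $I+\sin[\frac\pi2E]$ is a correlation matrix. By the arcsine formula, the sign vector $\xi$ of a centered Gaussian with this covariance has $\mathbb E\xi\xi^\top=I+E$. Take $D$ independent copies of $\xi$ as the columns of $\sigma$. When $E=0$, this array is uniform.

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $m\times m$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

Apply it to $X_i=\xi_i\xi_i^\top-I-E$, with $R=2m$, $v=2mD$ and $x=\beta D/2$. The failure probability is at most $2me^{-cD/m}$, which is at most $D^{-2}$ by the choice of $m$. This proves the claim.

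Now let $\sigma^{(0)}=\sigma$ satisfy the claim for $E_0=0$. Recursively set $E_{i+1}=(E_i-H(\sigma^{(i)}))/\beta$. This matrix has zero diagonal and norm at most $\frac12$, so the claim supplies $\sigma^{(i+1)}$ for it. Telescoping gives

$$\sum_{i\ge0}\beta^iH(\sigma^{(i)})=0.$$

Place nonoverlapping cubes of sides $a2^{-i-1}$, $i\ge0$, along the diagonal of $Q$. Divide the $i$th cube into cells $Q_{i1},\dots,Q_{iD}$ of side $h2^{-i}$, and set

$$\phi_j^\sigma=\sum_{i\ge0}\sum_{l=1}^D\sigma^{(i)}_{jl}\,\psi_{Q_{il}} .$$

The series converges uniformly, and property 1 follows from Section 6.1. Property 3 follows by integrating over the cube $i=0$ alone. For $j\ne j'$,

$$\|\phi_j^\sigma-\phi_{j'}^\sigma\|_r^r=2^{r-1}c_rDh^{k+r}\sum_{i\ge0}\beta^i\big(1-H(\sigma^{(i)})_{jj'}\big)=\frac{2^{r-1}c_rDh^{k+r}}{1-\beta},$$

which is property 2. ∎
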